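# How slowly can nonlocal crowd aversion become local? Sharp rates in planar multi-crowd examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aurell and Djehiche (2017) gave pedestrians a personal space of radius $r$, allowed any finite number of crowds, and identified the local model of Lachapelle and Wolfram as the limit $r\to0$. We show that the optimal risk has, in general, no algebraic rate in this limit that is uniform in the noise level $\sigma$. We work on the two-dimensional torus, with uniform initial densities, constant preferred velocities and a kernel that is a convolution square. Put $\varepsilon=r+\sigma^2$. For an explicit system of five crowds, the optimal risk exceeds that of the local noiseless model by an amount of exact order $(\log\log(1/\varepsilon)/\log(1/\varepsilon))^4$. For crowds that are more averse to each other than to themselves, all by the same factor, the exact order is $\varepsilon^{2/3}$ for two crowds with distinct preferred velocities and $\varepsilon^{1/2}$ for three crowds with non-collinear ones. In the two-crowd case, nearly optimal motions form lanes of width $\varepsilon^{1/3}$ in a mean-square sense.

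**MSC:** 49N80, 49J45, 35B25, 91A16

**Keywords:** crowd aversion, interacting populations, mean-field type control, local limit, vanishing viscosity, lane formation

## 1 Introduction

Groups of pedestrians who dislike each other can share a square without much loss of speed if they sort themselves into lanes. Two costs decide how fine the lanes will be.

- Wide lanes require long side steps, and these cost energy.
- Narrow lanes have long borders, along which strangers enter one's personal space.

With many groups, the best arrangement may consist of lanes within lanes. This paper determines the resulting cost in three cases.

Lachapelle and Wolfram [12] proposed a mean-field model for two crowds that penalize the pointwise density, and they observed lane formation numerically. Aurell and Djehiche [2] replaced the pointwise density by an average over a personal space of radius $r$ and allowed $M$ crowds. For symmetric aversion they linked the game between the crowds to one optimal control problem with an aversion matrix $\bar\Lambda$. They noted that the local risk is recovered as $r\to0$, and they put forward lower risk as an advantage of the nonlocal model. Their sufficient maximum principle assumes convexity, which in the local case means that $\bar\Lambda$ is positive semidefinite. Further multi-population models are studied in [1, 3].

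For one population with a monotone coupling, the passage from nonlocal to local couplings is estimated in [6], and algebraic rates for vanishing noise are proved in [19]. For two competing populations, segregation of stationary solutions under vanishing noise is proved in [9]. We know of no earlier rate for the multi-crowd problem of [2] without convexity.

We consider that problem on the two-dimensional torus. The crowds start perfectly mixed, and crowd $j$ prefers a constant velocity $v_j$. The kernel measures the overlap of two personal spaces. It is therefore positive definite, and any loss of convexity comes from the interaction between crowds. Let $V(r,\sigma)$ be the optimal risk and let $\varepsilon=r+\sigma^2$. Table 1 lists our main results. Each is a lower bound for all admissible controls together with a construction that matches it up to a constant factor.

| Crowds | Aversion | Preferred velocities | Order of $V(r,\sigma)-V(0,0)$ |
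|---|---|---|---|
| 2 | $\bar\lambda_{jj}=1$, $\bar\lambda_{jk}=\lambda>1$ | distinct | $\varepsilon^{2/3}$ |
| 3 | the same | not collinear | $\varepsilon^{1/2}$ |
| 5 | given by (5.1) | $0,0,0,(0,1),(1,0)$ | $\big(\log\log(1/\varepsilon)/\log(1/\varepsilon)\big)^4$ |

*Table 1.*

The last row shows that the local limit in [2] cannot be given an error bound $Cr^\alpha$, for any $\alpha>0$, that is uniform in the noise. In all three rows, personal space raises the optimal risk when the noise is small enough. We also determine the width and direction of the lanes in the first row.

The methods draw on the theory of microstructure. The exponent $2/3$ goes back to Kohn and Müller [11], and our two-crowd lower bound is an interpolation argument of the kind used in [8]. Rüland and Tribuzio [18] related exponents such as $1/2$ to the order of lamination, and divergence-free fields are treated in [16]. Crowds impose a further constraint on the constructions: the flux of each crowd must vanish wherever that crowd is absent. We meet it with a variant of Cellina's pyramids [7].

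The standard example of a non-algebraic scaling law is the Tartar square [13, 17, 20]. Its energy is at most of order $\exp(-c|\log\varepsilon|^{1/2})$, which is far smaller than the last entry of Table 1. Our five-crowd example uses separately convex functions, as in [14, 20], and differentiates along the heat flow, as in [5, 15]. Its mechanism is that $k$ alternating steps miss an optimum by order $k^{-2}$. This was suggested by the information cost of the AND function [4].

Section 2 fixes notation and Section 3 sets up the model. Mutually averse crowds are treated in Section 4 and the five-crowd example in Section 5. The constructions and the technical estimates are in the appendix.

## 2 Preliminaries

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, $\Omega=(0,1)\times\mathbb T^2$ and $[\![M]\!]=\{1,\dots,M\}$. The standard basis of $\mathbb R^M$ is $(\mathbf e_j)$, and $\mathbf 1=(1,\dots,1)$. The symbol $\|\cdot\|$ is the $L^2$ norm over $\Omega$ or $\mathbb T^2$, according to the domain of the function. Gradients, convolutions and Fourier coefficients refer to the space variable, with frequencies $\xi\in2\pi\mathbb Z^2$.

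Positive constants $c,C$ may depend on the fixed data of the model, but not on $r$, $\sigma$ or the control. We write $f\asymp g$ if $cg\le f\le Cg$.

For $X:\mathbb T^2\to[0,1]$, put $X_s=e^{s\Delta}X$. Then
$$
0\le X_s\le1,\qquad |\nabla X_s|^2\le \frac Cs,\qquad \int_0^\infty\|\nabla X_s\|^2ds\le\frac12 .
\tag{2.1}
$$
Moreover, $X_{s+s'}(x)=\mathbb E X_s(x+Z)$, where $Z$ is a centered Gaussian vector with covariance $2s'I$.

We also use Hoffman's bound [10]. If the polyhedron $\mathcal P=\{\rho:B\rho\le b\}$ is non-empty, then $\operatorname{dist}(\rho,\mathcal P)\le C_B|(B\rho-b)_+|$ for all $\rho$.

## 3 Multi-crowd model with preferred velocities

### 3.1 The optimal control problem

Throughout the paper, the control set and the kernel satisfy the following conditions.

- **(A1)** $A\subset\mathbb R^2$ is compact and contains $v_1,\dots,v_M$ in its interior.
- **(A2)** $\phi_r=\psi_r*\psi_r$, where $\psi_r=r^{-2}\psi(\cdot/r)$ and $\psi$ is an even Lipschitz probability density supported in the unit disc. For $r=0$, both $\psi_0$ and $\phi_0$ are the Dirac mass.

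**Definition 3.1.** Let $\sigma\ge0$. A pair $(a,m)$ is *admissible* if each $a^j:\Omega\to A$ is Borel and each $m_j$ is a weakly continuous curve of probability densities that solves
$$
\partial_tm_j=\frac{\sigma^2}2\Delta m_j-\nabla\cdot(a^jm_j),\qquad m_j(0,\cdot)=1,
\tag{3.1}
$$
in the sense of distributions.

For a symmetric matrix $\bar\Lambda=(\bar\lambda_{jk})$ with non-negative entries, the risk is
$$
J_r(a,m)=\int_\Omega\Big(\sum_j\frac12|a^j-v_j|^2m_j+\sum_{j,k}\bar\lambda_{jk}(\phi_r*m_j)\,m_k\Big)dx\,dt .
\tag{3.2}
$$
Its infimum over admissible pairs is $V(r,\sigma)$.

**Remark 3.1.** This is problem (OC) of [2] on the torus, with the velocity as control. Up to an additive constant, the preferred velocity amounts to the terminal cost $\Psi_j(x)=-v_j\cdot x$ on the path lifted to $\mathbb R^2$. If $\psi$ is a mollified indicator of a disc, then so is $\phi_r$, with a mollifier of width comparable to $r$. Positive definiteness of $\phi_r$ is what the convexity condition of [2] asks of a single crowd.

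### 3.2 The excess risk

All our matrices have the following form.

- **(A3)** $\rho^T\bar\Lambda\rho=\sum_iL_i(\rho)^2+Q_0(\rho)$. The $L_i$ are linear forms with non-negative coefficients, and every variable occurs in at least one of them. The form $Q_0$ is a positive combination of some products $\rho_j\rho_k$ with $j\ne k$.

Define
$$
V_*=\sum_iL_i(\mathbf 1)^2,\qquad W(\rho)=\sum_i\big(L_i(\rho)-L_i(\mathbf 1)\big)^2+Q_0(\rho),\qquad K=\{\rho\in\mathbb R_+^M:W(\rho)=0\}.
$$
We assume that $K$ is non-empty, as it will be in each example.

Call $u_j=\psi_r*m_j$ the *perceived density* of crowd $j$. Since $\int(\phi_r*m_j)m_k\,dx=\int u_ju_k\,dx$ and $\int u_j\,dx=1$, the *excess risk* is
$$
E:=J_r(a,m)-V_*=\int_\Omega\Big(\sum_j\frac12|a^j-v_j|^2m_j+W(u)\Big)\ \ge0 .
\tag{3.3}
$$
All our lower bounds start from the next lemma.

**Lemma 3.1.** *Assume (A1)–(A3) and $\varepsilon=r+\sigma^2>0$. For every admissible pair with $E<\infty$:*

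1. $\|\operatorname{dist}(u,K)\|^2\le CE$.
2. $\partial_tu_j+v_j\cdot\nabla u_j=\nabla\cdot F_j$ *for some fields with* $\|F_j\|^2\le CE$.
3. $\int_O|\nabla u|^2\le C\varepsilon^{-2}(E+|O|)$ *for every measurable* $O\subset\Omega$.

*Proof.* See Appendix 6.1. ∎

For upper bounds, it is enough to construct noiseless motions with sharp borders.

**Lemma 3.2.** *Assume (A1)–(A3). There is $a_0>0$ with the following property. Let $0\le\rho_j\le C_1$ and $|w_j-v_j|\le a_0$ on $\Omega$, with*
$$
\partial_t\rho_j+\nabla\cdot(\rho_jw_j)=0,\qquad\rho_j(0,\cdot)=1 .
$$
*Suppose that $\|\rho(\cdot,\cdot+y)-\rho\|_{L^1(\Omega)}\le P|y|$ for all $y\in\mathbb R^2$. Then, whenever $\varepsilon>0$ and $r+\sigma^2\le\varepsilon$,*
$$
V(r,\sigma)-V_*\le\int_\Omega\Big(\sum_j|w_j-v_j|^2\rho_j+W(\rho)\Big)+C\varepsilon P,
$$
*where $C$ also depends on $C_1$.*

*Proof.* Choose $a_0$ so that $A$ contains the closed discs of radius $2a_0$ about the $v_j$. Let $g$ be the probability density on $\mathbb R^2$ proportional to $\exp(-\sqrt{1+|a_0x/\varepsilon|^2})$. It satisfies $|\nabla g|\le a_0g/\varepsilon$. Put
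$$
m_j=g*\rho_j,\qquad a^j=\frac{g*(\rho_jw_j)+\frac{\sigma^2}2\nabla m_j}{m_j}.
$$
Then (3.1) holds and $|\nabla m_j|\le a_0m_j/\varepsilon$. Hence $|a^j-v_j|\le2a_0$, and the pair is admissible. By Cauchy–Schwarz,
$$
\tfrac12|a^j-v_j|^2m_j\le g*\big(|w_j-v_j|^2\rho_j\big)+C\varepsilon|\nabla m_j| .
$$
The translation bound gives $\|\nabla m\|_{L^1}\le CP$ and $\|\psi_r*m-\rho\|_{L^1}\le C\varepsilon P$. Since $W$ is Lipschitz on bounded sets, the claim follows from (3.3). ∎

## 4 Mutually averse crowds

In this section $M\ge2$ and we make two assumptions.

- **(B1)** $\bar\lambda_{jj}=1$, and $\bar\lambda_{jk}=\lambda>1$ for $j\ne k$.
- **(B2)** The velocities $v_1,\dots,v_M$ are distinct.

Then (A3) holds with the single form $L(\rho)=\sum_j\rho_j$. We have $V_*=M^2$ and $K=\{M\mathbf e_1,\dots,M\mathbf e_M\}$. Thus $K$ consists of the states in which one crowd is alone.

**Theorem 4.1.** *Assume (A1), (A2), (B1) and (B2). Then $V(0,0)=M^2$. For all sufficiently small $\varepsilon=r+\sigma^2>0$,*
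$$
c\,\varepsilon^{2/3}\le V(r,\sigma)-V(0,0)\le C\varepsilon^{2/(2+\lceil\log_2M\rceil)} .
$$
*If $M=3$ and $v_1,v_2,v_3$ do not lie on a line, the lower bound improves to $c\,\varepsilon^{1/2}$.*

The bounds match for two crowds and for three non-collinear crowds. The proof occupies Sections 4.1–4.3.

### 4.1 The upper bound

Let $\mathcal Q=(0,1)^3$ be the unit cube in time and space. A *flow* for crowd $j$ is a bounded pair $(\rho_j,w_j)$ on $\mathbb R^3$ with $\rho_j\geq0$ and $\partial_t\rho_j+\nabla\cdot(\rho_jw_j)=0$, which equals $(1,v_j)$ outside a compact subset of $\mathcal Q$.

We separate the crowds in pairs, then separate pairs of pairs on a finer scale, and so on.

**Proposition 4.1.** *Assume (B2). Let $0\le i\le\lceil\log_2M\rceil$ and let $G\subset[\![M]\!]$ with $1\le|G|\le2^i$. For all small $\eta>0$ there are flows for the crowds in $G$, and a closed set $\Sigma\supset\partial\mathcal Q$, such that:*

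1. *The flows are locally constant on $\mathcal Q\setminus\Sigma$, and $|\{z\in\mathcal Q:\operatorname{dist}(z,\Sigma)\le h\}|\le Ch\eta^{-i}$ for all $h>0$.*
2. *$\sum_{j\in G}\rho_j=|G|$, and the part of $\mathcal Q$ where more than one $\rho_j$ is positive has measure at most $C\eta^2$.*
3. *$|w_j-v_j|\le C\eta^{1/3}$ and $\int_{\mathcal Q}|w_j-v_j|^2\le C\eta^2$.*

*Proof.* See Appendix 6.2. ∎

Take $G=[\![M]\!]$ and $i=\lceil\log_2M\rceil$, and extend the flows from $\mathcal Q$ periodically in space. By property 1, Lemma 3.2 applies with $P=C\eta^{-i}$. It gives
$$
V(r,\sigma)-V_*\le C(\eta^2+\varepsilon\eta^{-i}).
$$
The choice $\eta=\varepsilon^{1/(i+2)}$ gives the required order. The same estimate holds for $r=\sigma=0$ and every small $\varepsilon$. Together with (3.3), this shows that $V(0,0)=V_*$.

### 4.2 The general lower bound

Fix an admissible pair with $E<\infty$, and write $u^\ell=\psi_\ell*u$.

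**Lemma 4.1.** *For $\ell\ge\varepsilon$,*
$$
\|u-u^\ell\|^2+\|\operatorname{dist}(u^\ell,K)\|^2\le CE\,\ell/\varepsilon,
\tag{4.1}
$$
$$
\|u^\ell-\mathbf 1\|^2+\sum_j\|(\partial_t+v_j\cdot\nabla)u_j^\ell\|^2\le CE/\ell^2 .
\tag{4.2}
$$

*Proof.* Let $\Pi:\mathbb R^M\to\mathbb R^M$ be smooth, compactly supported, and equal to $M\mathbf e_j$ within distance $1/4$ of $M\mathbf e_j$ for each $j$. Then $|\rho-\Pi(\rho)|\le C\operatorname{dist}(\rho,K)$, so $\|u-\Pi(u)\|^2\le CE$.

The gradient of $\Pi(u)$ vanishes outside $O=\{\operatorname{dist}(u,K)\ge1/4\}$, and $|O|\le CE$. By Lemma 3.1,
$$
\|\nabla\Pi(u)\|_{L^1}\le C|O|^{1/2}\Big(\int_O|\nabla u|^2\Big)^{1/2}\le CE/\varepsilon .
$$
As $\Pi$ is bounded, $\|\Pi(u)-\psi_\ell*\Pi(u)\|^2\le CE\ell/\varepsilon$. This proves (4.1).

Integrating the equation in Lemma 3.1 along characteristics gives
$$
u_j-1=\nabla\cdot\Gamma_j,\qquad\Gamma_j(t,x)=\int_0^tF_j\big(s,x-(t-s)v_j\big)ds,\qquad\|\Gamma_j\|^2\le CE .
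\tag{4.3}
$$
Both terms in (4.2) are now bounded by using $\|\nabla\psi_\ell\|_{L^1}\le C/\ell$. ∎

Since $\mathbf 1\notin K$, the lemma yields $c\le CE(\ell/\varepsilon+\ell^{-2})$. Taking $\ell=\varepsilon^{1/3}$ gives $E\ge c\,\varepsilon^{2/3}$.

### 4.3 The lower bound for three crowds

Three crowds cost more because a cube cannot be filled by disjoint tubes that use all three coordinate directions. We need a quantitative form of this fact. Let $\langle\cdot\rangle$ denote the average over a cube $[0,R]^3$.

**Lemma 4.2.** *Let $\chi_1,\chi_2,\chi_3$ be measurable $\{0,1\}$-valued functions on $[0,R]^3$, with $\chi_j$ independent of the $j$-th variable. Let $\mathcal B=\{\chi_1+\chi_2+\chi_3\ne1\}$. Then*
$$
\langle\chi_1\rangle\langle\chi_2\rangle\langle\chi_3\rangle\le4\langle 1_{\mathcal B}\rangle .
$$

*Proof.* Let $s,s'$ be independent uniform points of the cube. The left-hand side is the probability of the event
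$$
\chi_1(s_2,s_3)=\chi_2(s_1,s_3')=\chi_3(s_1',s_2')=1 .
$$
On this event, consider $p=(s_1,s_2',s_3)$.

- If $\chi_1(p)=1$, then $(s_1',s_2',s_3)\in\mathcal B$.
- If $\chi_2(p)=1$, then $(s_1,s_2,s_3)\in\mathcal B$.
- If $\chi_3(p)=1$, then $(s_1,s_2',s_3')\in\mathcal B$.
- Otherwise $p\in\mathcal B$.

Each of these four points is uniformly distributed. ∎

Let $M=3$ and let the velocities be non-collinear, so that the vectors $\mathbf v_j=(1,v_j)$ form a basis of $\mathbb R^3$. Put $\ell=\varepsilon^{1/2}$ and $R=\varepsilon^{1/4}$, with $\varepsilon$ so small that $R\le1/6$. For $z\in\Omega'=(0,\frac12)\times\mathbb T^2$ and $s\in[0,R]^3$, let
$$
g^z(s)=u^\ell(z+s_1\mathbf v_1+s_2\mathbf v_2+s_3\mathbf v_3).
$$
Let $f_j^z$ be the average of $g^z_j$ over $s_j$. Poincaré's inequality in $s_j$, Fubini's theorem and Lemma 4.1 give
$$
\int_{\Omega'}\big\langle\operatorname{dist}(f^z,K)^2\big\rangle dz\le CE\Big(\frac\ell\varepsilon+\frac{R^2}{\ell^2}\Big).
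$$
Every spatial derivative is a linear combination of the $\partial_{s_i}$. By (4.3), $\langle f_j^z\rangle-1$ is therefore $R^{-1}$ times a fixed linear combination of averages of $\psi_\ell*\Gamma_j$ over the faces of the cube. Hence
$$
\int_{\Omega'}|\langle f^z\rangle-\mathbf 1|^2dz\le CE/R^2 .
$$
It follows that, for some $z$, the function $f=f^z$ satisfies
$$
\big\langle\operatorname{dist}(f,K)^2\big\rangle+|\langle f\rangle-\mathbf 1|^2\le\beta:=CE\varepsilon^{-1/2}.
$$

Set $\chi_j=1_{\{f_j>3/2\}}$. Then $|f_j-3\chi_j|\le\operatorname{dist}(f,K)$, so $\langle\chi_j\rangle\ge\frac13-\sqrt\beta$. On $\mathcal B$ we have $\operatorname{dist}(f,K)\ge3/2$, so $\langle1_{\mathcal B}\rangle\le\beta$. Lemma 4.2 gives $(\frac13-\sqrt\beta)_+^3\le4\beta$, and thus $\beta\ge c$. This means $E\ge c\,\varepsilon^{1/2}$, and Theorem 4.1 is proved. ∎

### 4.4 Width and direction of the lanes

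**Corollary 4.1.** *In Theorem 4.1, let $M=2$ and consider any admissible pair with $E\le C_1\varepsilon^{2/3}$. If $\ell=\theta\varepsilon^{1/3}\ge\varepsilon$ and $\varepsilon\le s\le\frac12$, then*
$$
\|\operatorname{dist}(u^\ell,K)\|^2\le C\theta,\qquad\|u^\ell-\mathbf 1\|^2\le C\theta^{-2},\qquad\big\|u\big(\cdot,\cdot+s(v_1-v_2)\big)-u\big\|^2\le Cs^{2/3},
$$
*where $C$ also depends on $C_1$.*

*Proof.* The first two bounds follow from Lemma 4.1.

For the third, reach $(t,x+s(v_1-v_2))$ from $(t,x)$ by the steps $s(1,v_1)$ and $-s(1,v_2)$. Take them in this order if $t<1/2$ and in the opposite order otherwise. Let $\ell'\ge\varepsilon$. By (4.2), the step parallel to $(1,v_j)$ changes $u_j^{\ell'}$ by at most $Cs\sqrt E/\ell'$ in $L^2$. We also have $\|u_1^{\ell'}+u_2^{\ell'}-2\|^2\le E$. Together with (4.1), this bounds the third quantity by $CE(\ell'/\varepsilon+s^2/\ell'^2)$. Take $\ell'=(\varepsilon s^2)^{1/3}$. ∎

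The crowds are thus separated well below the scale $\varepsilon^{1/3}$ and mixed well above it. In the direction of the relative velocity, the pattern persists over distances that do not shrink with $\varepsilon$.

## 5 An example with five crowds

### 5.1 The example

Three crowds prefer to stand still, and two prefer to cross at a right angle.

- **(C1)** $M=5$, $v_1=v_2=v_3=0$, $v_4=(0,1)$ and $v_5=(1,0)$.
- **(C2)** $\rho^T\bar\Lambda\rho=L_1(\rho)^2+L_2(\rho)^2+Q_0(\rho)$, where
$$
L_1=\frac{3\rho_1+9\rho_2+4\rho_3+16\rho_4}{32},\qquad L_2=\frac{9\rho_1+3\rho_2+4\rho_3+16\rho_5}{32},\qquad Q_0=\rho_1\rho_2+\rho_3(\rho_4+\rho_5).
\tag{5.1}
$$

The matrix $\bar\Lambda$ has non-negative entries and a positive diagonal, and $V_*=2$.

**Theorem 5.1.** *Assume (A1), (A2), (C1) and (C2). Then $V(0,0)=2$. For all sufficiently small $\varepsilon=r+\sigma^2>0$,*
$$
V(r,\sigma)-V(0,0)\asymp\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)^4 .
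$$

We first describe $K$. For $\rho\in K$, put
$$
p=1-\tfrac12\rho_4,\qquad q=1-\tfrac12\rho_5,\qquad\alpha=\tfrac9{32}\rho_1,\qquad\beta=\tfrac9{32}\rho_2,\qquad\gamma=\tfrac18\rho_3 .
$$
Then $p=\alpha/3+\beta+\gamma$, $q=\alpha+\beta/3+\gamma$ and $\alpha\beta=0$. If $\gamma>0$, then $p=q=1$, which forces $\alpha=\beta=0$ and $\gamma=1$. Hence $\rho\mapsto(p,q)$ is a bijection from $K$ onto
$$
S=\{(s/3,s):0\le s\le1\}\cup\{(s,s/3):0\le s\le1\}\cup\{(1,1)\}.
$$

Both halves of the proof use the $C^2$ function
$$
f(p,q)=q^3-3pq^2+(p-q)_+^3 .
$$
It is symmetric in $p$ and $q$, and
$$
f_{pp}=6(p-q)_+,\qquad f_{qq}=6(q-p)_+,\qquad f_{pq}=-6\max(p,q).
\tag{5.2}
$$
It vanishes on the two segments of $S$, and $f(1,1)=-2$. Therefore
$$
f(p,q)=-\frac{\rho_3}4,\qquad\max(p,q)=\frac{9\rho_1+9\rho_2+4\rho_3}{32}\qquad\text{on }K .
\tag{5.3}
$$

Suppose that the mixed state $\mathbf 1$ is decomposed into states of $K$. By (5.3), the mean of $f$ must end at $-\frac14=f(\frac12,\frac12)$, where it started. The mean of $\max(p,q)$ must rise from $\frac12$ to $\frac{11}{16}$. We show that both can happen only if the rise is spread over many length scales.

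### 5.2 The lower bound

Fix an admissible pair and put $\delta=\sqrt E$. We may assume that $\delta$ is smaller than any given constant. The first step is to pass to a single instant.

**Lemma 5.1.** *There are measurable $X,Y:\mathbb T^2\to[0,1]$ such that*
$$
\Big|\int X-\tfrac12\Big|+\Big|\int Y-\tfrac12\Big|+\Big|\int f(X,Y)+\tfrac14\Big|+\Big|\int\max(X,Y)-\tfrac{11}{16}\Big|\le C\delta,
\tag{5.4}
$$
$$
\sum_{\xi\ne0}\frac{\xi_2^2|\hat X(\xi)|^2+\xi_1^2|\hat Y(\xi)|^2}{|\xi|^2}\le C\delta^2,
\tag{5.5}
$$
$$
\|X-X_s\|+\|Y-Y_s\|\le C(\delta+\sqrt s/\varepsilon)\qquad\text{for all }s>0 .
\tag{5.6}
$$

*Proof.* See Appendix 6.3. ∎

Along the heat flow, define $\mu_s=\max(X_s,Y_s)$ and
$$
\mathcal D(s)=\int_{\mathbb T^2}(X_s-Y_s)_+|\nabla X_s|^2+(Y_s-X_s)_+|\nabla Y_s|^2,
$$
$$
\mathcal R(s)=\|\partial_2X_s\|^2+\|\partial_1Y_s\|^2+s\|\nabla\partial_2X_s\|^2+s\|\nabla\partial_1Y_s\|^2 .
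$$

**Lemma 5.2.** *We have $\int_0^\infty\mathcal R\,ds\le C\delta^2$ and $\int_0^\infty\mathcal D\,ds\le C\delta$.*

*Proof.* The first bound follows from (5.5) by Plancherel's theorem. Each term of
$$
\nabla X_s\cdot\nabla Y_s=\partial_1X_s\,\partial_1Y_s+\partial_2X_s\,\partial_2Y_s
$$
has one factor controlled by $\mathcal R$ and one controlled by (2.1). Thus $\int_0^\infty\!\int|\nabla X_s\cdot\nabla Y_s|\le C\delta$.

Integration by parts and (5.2) give
$$
-\frac d{ds}\int f(X_s,Y_s)=6\mathcal D(s)-12\int\mu_s\,\nabla X_s\cdot\nabla Y_s .
$$
The integral of the left-hand side over $(0,\infty)$ is $\int f(X,Y)-f(\int X,\int Y)$. By (5.4), this is at most $C\delta$. ∎

The next lemma limits the change in the mean of $\mu_s$ over a range of scales. The coefficient of $\mathcal D$ does not depend on the length of the range.

**Lemma 5.3.** *For $\tau>0$, $k>1$ and $0<h\le1$,*
$$
\int\mu_\tau-\int\mu_{k\tau}\le h+C\Big(\int_\tau^{k\tau}\Big(\mathcal D(s)+\frac kh\mathcal R(s)\Big)ds\Big)^{1/3}.
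$$

*Proof.* Put $\tau'=k\tau$ and $b(y)=(y-h)_+^3$. For $s\in[\tau,\tau']$, let $Z$ be centered Gaussian with covariance $2(\tau'-s)I$, and define
$$
\Phi^X(s)=\int\mathbb E\,b\big(X_s(x+Z)-\mu_{\tau'}(x)\big)dx .
$$
Then $\Phi^X(\tau')=0$. For any constant $y$,
$$
\frac d{ds}e^{(\tau'-s)\Delta}b(X_s-y)=-e^{(\tau'-s)\Delta}\big(b''(X_s-y)|\nabla X_s|^2\big).
$$
Apply this at the point $x$ with $y=\mu_{\tau'}(x)$, integrate, and translate the variable of integration. We get
$$
-\frac d{ds}\Phi^X=6\int\mathbb E\big(X_s(x)-\mu_{\tau'}(x-Z)-h\big)_+|\nabla X_s(x)|^2dx .
$$
Now $\mu_{\tau'}\ge Y_{\tau'}=e^{(\tau'-s)\Delta}Y_s$. By Jensen's inequality,
$$
-\frac d{ds}\Phi^X\le6\int\mathbb E\big(X_s(x)-Y_s(x+Z')-h\big)_+|\nabla X_s(x)|^2dx,
\tag{5.7}
$$
where $Z'$ is centered Gaussian with covariance $4(\tau'-s)I\le4ksI$.

Let $x'=x+(0,Z_2')$. Then
$$
X_s(x)-Y_s(x+Z')=(X_s-Y_s)(x')+\Theta,\qquad\Theta=\big[X_s(x)-X_s(x')\big]+\big[Y_s(x')-Y_s(x+Z')\big].
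$$
The first bracket is a vertical increment of $X_s$, and the second is a horizontal increment of $Y_s$. Consequently
$$
\int\mathbb E\,\Theta^2dx\le Cks\,\mathcal R(s),\qquad\int\mathbb E|\nabla X_s(x)-\nabla X_s(x')|^2dx\le Ck\,\mathcal R(s).
$$
We have $(\Theta-h)_+\le\Theta^2/h$, $(X_s-Y_s)_+\le1$ and $|\nabla X_s|^2\le C/s$. So the expression averaged in (5.7) is at most
$$
2(X_s-Y_s)_+(x')\,|\nabla X_s(x')|^2+2|\nabla X_s(x)-\nabla X_s(x')|^2+\frac{C\Theta^2}{hs}.
$$
Integrating gives
$$
\Phi^X(\tau)\le C\int_\tau^{\tau'}\Big(\mathcal D+\frac kh\mathcal R\Big)ds .
$$
The same bound holds for $\Phi^Y$, with the two coordinates exchanged.

Finally, take $Z$ as at $s=\tau$. Hölder's inequality gives
$$
\int\mu_\tau-\int\mu_{\tau'}=\int\mathbb E\big[\mu_\tau(x+Z)-\mu_{\tau'}(x)\big]dx\le h+\big(\Phi^X(\tau)+\Phi^Y(\tau)\big)^{1/3}.\qquad∎
$$

Let $k$ be the least integer with $k^k\ge\varepsilon^{-5}$, so that $k\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Put $\tau_i=\varepsilon^4k^i$ for $0\le i\le k$. By (5.4) and (5.6),
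$$
\int\mu_{\tau_0}\ge\tfrac{11}{16}-C(\delta+\varepsilon).
$$
Since $\tau_k\ge1/\varepsilon$, the functions $X_{\tau_k}$ and $Y_{\tau_k}$ are within $C\varepsilon$ of their means in $L^2$. Hence
$$
\int\mu_{\tau_k}\le\tfrac12+C(\delta+\varepsilon).
$$
For small $\delta$ and $\varepsilon$, the two integrals differ by at least $1/8$.

Apply Lemma 5.3 on each of the $k$ intervals $[\tau_i,\tau_{i+1}]$, with $h=1/(16k)$, and add the results. Hölder's inequality and Lemma 5.2 yield
$$
\tfrac1{16}\le Ck^{2/3}(\delta+k^2\delta^2)^{1/3}.
$$
Thus $k^2\delta+(k^2\delta)^2\ge c$, and so
$$
E=\delta^2\ge c\,k^{-4}.
\tag{5.8}
$$

### 5.3 The upper bound

**Proposition 5.1.** *Under the assumptions of Theorem 5.1, for all large integers $k$, all $\varepsilon>0$ and all $r,\sigma\ge0$ with $r+\sigma^2\le\varepsilon$,*
$$
V(r,\sigma)-2\le Ck^{-4}+\varepsilon k^{Ck}.
$$

*Proof.* See Appendix 6.4. ∎

Take $r=\sigma=0$, let $\varepsilon\to0$, and then let $k\to\infty$. This gives $V(0,0)=2$.

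For $\varepsilon=r+\sigma^2$, take $k=\lfloor c\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$, with $c$ so small that $k^{Ck}\le\varepsilon^{-1/2}$. The resulting bound matches (5.8), and Theorem 5.1 is proved. ∎

### 5.4 Discussion

If $\bar\Lambda$ is positive semidefinite, Jensen's inequality gives $J_r\le J_0$ for every admissible pair. This agrees with the lower risk reported in [2]. In our examples the comparison of optimal risks is reversed.

**Corollary 5.1.** *Assume (A1) and (A2). In each of the three cases of Table 1, let $\omega(\varepsilon)$ be the listed order. There is $b\geq1$ such that*
$$
V(r,\sigma)-V(0,\sigma)\asymp\omega(r)
$$
*for all small $r>0$ and all $0\le\sigma\le r^b$.*

*Proof.* Theorems 4.1 and 5.1 give $V(r,\sigma)-V(0,0)\asymp\omega(r)$ and $0\le V(0,\sigma)-V(0,0)\le C\omega(r^{2b})$, with constants independent of $b$. In each case, $\limsup_{r\to0}\omega(r^{2b})/\omega(r)\le(2b)^{-4}$. Take $b$ large. ∎

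**Remark 5.1.** Assumption (A2) can be dropped when the noise dominates. Let $\phi_r=r^{-2}\phi(\cdot/r)$, where $\phi$ is any even, compactly supported probability density, such as the normalized indicator of a disc. For $\sigma>0$, admissible densities are bounded, because the drift and the initial data are. Since $|1-\hat\phi(r\xi)|\le Cr^2|\xi|^2$, estimate (6.2) for the local model gives
$$
|J_r-J_0|\le Cr^2\|\nabla m\|^2\le C(r/\sigma^2)^2(J_0-V_*).
$$
Hence Theorems 4.1 and 5.1 hold for these kernels when $r\le c\sigma^2$. We make no claim about them outside this range.

**Remark 5.2.** Under (B1), the exact order for $M\ge4$ is left open. We also do not know whether fewer than five crowds can produce a logarithmic rate.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

Every variable occurs in some $L_i$, so
$$
|\rho|^2\le C(1+W(\rho))\qquad\text{on }\mathbb R_+^M .
\tag{6.1}
$$

*Part 1.* It suffices to show that $\operatorname{dist}(\rho,K)^2\le CW(\rho)$ on $\mathbb R^M_+$. Given $\rho$, choose the index of a smaller factor from each product in $Q_0$, and let $I$ be the set of chosen indices. Then
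$$
T_I(\rho):=\sum_i|L_i(\rho)-L_i(\mathbf 1)|+\sum_{j\in I}\rho_j\le CW(\rho)^{1/2}.
$$
The zero set of $T_I$ in $\mathbb R_+^M$ is a polyhedron contained in $K$. If it is non-empty, Hoffman's bound gives the claim. If it is empty, the continuous coercive function $T_I$ has a positive minimum on $\mathbb R_+^M$. Then $W(\rho)\ge c$, and the claim follows from (6.1). There are finitely many sets $I$, so the constants are uniform.

*Part 2.* Put $G_j=\psi_r*((a^j-v_j)m_j)$. Cauchy–Schwarz and the compactness of $A$ give
$$
|G_j|^2\le u_j\;\psi_r*(|a^j-v_j|^2m_j),\qquad|G_j|^2\le Cu_j^2 .
$$
By (6.1), there is $C_0$ such that $|u|^2\le CW(u)$ wherever $|u|>C_0$. Use the first bound where $|u|\le C_0$ and the second elsewhere. This gives $\|G_j\|^2\le CE$.

With $\nu=\sigma^2/2$, we have $\partial_tu_j+v_j\cdot\nabla u_j=\nu\Delta u_j-\nabla\cdot G_j$. Thus, for $\xi\ne0$,
$$
|\hat u_j(t,\xi)|\le|\xi|\int_0^te^{-\nu|\xi|^2(t-s)}|\hat G_j(s,\xi)|\,ds .
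$$
If $\sigma>0$, Young's inequality in time and Plancherel's theorem give
$$
\frac{\sigma^4}4\|\nabla u_j\|^2\le\|G_j\|^2\le CE .
\tag{6.2}
$$
We may therefore take $F_j=\nu\nabla u_j-G_j$.

*Part 3.* If $\sigma^2\ge r$, the claim follows from (6.2). Suppose that $r>\sigma^2$, and let $\mathbb I_{2r}$ be the normalized indicator of the disc of radius $2r$. The function $\mathbb I_{2r}*\psi_r$ equals $(4\pi r^2)^{-1}$ on the support of $\psi_r$. Hence $|\nabla\psi_r|\le Cr^{-1}\mathbb I_{2r}*\psi_r$. By (6.1),
$$
|\nabla u_j|\le Cr^{-1}\,\mathbb I_{2r}*u_j\le Cr^{-1}\big(1+\mathbb I_{2r}*\sqrt{W(u)}\big).
$$
Square this and integrate over $O$. ∎

### 6.2 Proof of Proposition 4.1

If $|G|=1$, take the constant flow and $\Sigma=\partial\mathcal Q$. Otherwise, split $G$ into non-empty sets $G',G''$ with at most $2^{i-1}$ elements each. By induction on $i$, take flows and sets $\Sigma',\Sigma''$ for them. Put
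$$
\Sigma_0=\Sigma'\cup\Sigma'',\qquad R=\eta^{i-1},\qquad d(z)=\min(\operatorname{dist}(z,\Sigma_0),R),\qquad\theta=|G'|/|G| .
$$
Then
$$
|\{z\in\mathcal Q:d(z)\le h\}|\le Ch/R\qquad\text{for all }h>0 .
\tag{6.3}
$$
Call a component $U$ of $\mathcal Q\setminus\Sigma_0$ *good* if exactly one crowd $j\in G'$ and exactly one crowd $k\in G''$ are present on it. The other components have total measure at most $C\eta^2$, and we leave them unchanged.

*Step 1: separating two crowds.* On a good component, the densities of $j$ and $k$ are $\theta|G|$ and $(1-\theta)|G|$. Their velocities are constant, and $|w_j-w_k|\ge c$ for small $\eta$. Let $n\in\mathbb R^2$ be a unit vector orthogonal to $w_j-w_k$. Introduce coordinates by
$$
z=s_1(1,w_j)+s_2(1,w_k)+y(0,n).
$$
This linear change of variables and its inverse are uniformly bounded.

Given a Lipschitz function $\varphi$ with compact support in $U$, replace the fields $\rho_j(1,w_j)$ and $\rho_k(1,w_k)$ on $U$ by
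$$
|G|\big[(\theta+\partial_y\varphi)(1,w_j)-\partial_{s_1}\varphi\,(0,n)\big],\qquad|G|\big[(1-\theta-\partial_y\varphi)(1,w_k)+\partial_{s_2}\varphi\,(0,n)\big].
$$
The new fields are divergence-free in time and space, because mixed derivatives commute. The total density is unchanged.

We will choose $\varphi\geq0$ so that, almost everywhere on $\{\varphi>0\}$,
$$
(\partial_y\varphi,\partial_{s_2}\varphi)=(1-\theta,0)\qquad\text{or}\qquad(\partial_y\varphi,\partial_{s_1}\varphi)=(-\theta,0).
\tag{6.4}
$$
In the first case the whole field of crowd $k$ vanishes, and crowd $j$ has density $|G|$ and velocity $w_j-\partial_{s_1}\varphi\,n$. In the second case the field of crowd $j$ vanishes, and crowd $k$ has density $|G|$ and velocity $w_k+\partial_{s_2}\varphi\,n$. We keep the old velocity for the absent crowd. The new fields then define flows, and these are separated on $\{\varphi>0\}$.

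*Step 2: the choice of $\varphi$.* The function
$$
\pi(s_1,s_2,y)=\big(1+\min\{(1-\theta)y-|s_1|,\ -\theta y-|s_2|\}\big)_+
$$
satisfies (6.4). Its support is a tetrahedron of bounded diameter, and it is positive on $[-\frac12,\frac12]^3$.

For each $D\in\{R,R/2,R/4,\dots\}$ with $D\ge\eta^2R$, put
$$
\eta_D=\eta(R/D)^{1/3}\le\eta^{1/3}.
$$
The *pyramids of size $D$* are the functions
$$
\kappa D\eta_D\;\pi\Big(\Big(\frac{s_1}{\kappa D},\frac{s_2}{\kappa D},\frac y{\kappa D\eta_D}\Big)-\mathbf p\Big),\qquad\mathbf p\in\mathbb Z^3 .
$$
The constant $\kappa$ is chosen so that their supports have diameter at most $D/4$. They satisfy (6.4), their derivatives in $s_1,s_2$ are bounded by $\eta_D$, and their positivity sets cover $\mathbb R^3$.

Keep the pyramids of size $D$ whose supports meet $U\cap\{D\le d<2D\}$. These supports lie in $U\cap\{3D/4\le d\le9D/4\}$. Let $\varphi$ be the maximum of zero and the finitely many pyramids kept. It satisfies (6.4) and is positive on $U\cap\{d\ge2\eta^2R\}$. Doing this on each good component and using (6.3) proves property 2.

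*Step 3: the velocities.* Two kept supports can meet only if they lie in the same component and their sizes differ by a factor of at most $2$. After the rescaling that defines the pyramids of size $D$, those of sizes $D/2$, $D$ and $2D$ have bounded supports and lie on lattices of spacing at least $c$. Thus each support meets at most $C$ others.

Let $N_D$ be the number of pyramids of size $D$ kept in all good components together. Each support has volume comparable to $D^3\eta_D$, so (6.3) gives
$$
N_DD^3\eta_D\le CD/R .
\tag{6.5}
$$
The velocities change by at most $\eta^{1/3}$. The squared $L^2$ norm of the change is at most
$$
C\sum_D\eta_D^2\frac DR=C\eta^2\sum_D\Big(\frac DR\Big)^{1/3}\le C\eta^2 .
$$
This proves property 3.

*Step 4: the borders.* Near each support, $\varphi$ is obtained from at most $C$ affine functions by taking maxima and minima. It is therefore locally affine there, away from at most $C$ planes. Let $\Sigma$ be the union of $\Sigma_0$ and the sections of each support by its planes.

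If $D\ge h$, the $h$-neighborhood of a section of size $D$ has volume at most $CD^2h$. If $D<h$, this neighborhood lies in $\{d\le4h\}$. By (6.3) and (6.5),
$$
|\{z\in\mathcal Q:\operatorname{dist}(z,\Sigma)\le h\}|\le\frac{Ch}R+Ch\sum_DN_DD^2\le\frac{Ch}R+\frac{Ch}{R\eta}\sum_D\Big(\frac DR\Big)^{1/3}\le Ch\eta^{-i}.
$$
This proves property 1. ∎

### 6.3 Proof of Lemma 5.1

Put $U=1-u_4/2$ and $U'=(3u_1+9u_2+4u_3)/32$. Then $U'-U=L_1(u)-1$, so $\|U'-U\|\le\delta$. By Lemma 3.1 and (C1),
$$
(\partial_t+\partial_2)U=\nabla\cdot F,\qquad\partial_tU'=\nabla\cdot F',\qquad\|F\|+\|F'\|\le C\delta .
$$

Fix $\xi$ with $\xi_2\ne0$, and divide $(0,1)$ into intervals $I$ of length $2\pi/|\xi_2|$. By Poincaré's inequality, $\hat U(\cdot,\xi)$ is within $C|\xi||\xi_2|^{-1}\|\hat F(\cdot,\xi)\|_{L^2(I)}$ of a multiple of $e^{-i\xi_2t}$ in $L^2(I)$. Likewise, $\hat U'(\cdot,\xi)$ is within $C|\xi||\xi_2|^{-1}\|\hat F'(\cdot,\xi)\|_{L^2(I)}$ of a constant. Constants are orthogonal to $e^{-i\xi_2t}$ on $I$, so
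$$
\|\hat U\|_{L^2(I)}\le\|\hat U-\hat U'\|_{L^2(I)}+C\frac{|\xi|}{|\xi_2|}\big(\|\hat F\|_{L^2(I)}+\|\hat F'\|_{L^2(I)}\big).
$$
Multiply by $|\xi_2|/|\xi|$, square, and sum over $I$ and $\xi$. Arguing in the same way for $u_5$, we obtain
$$
\int_0^1\sum_{\xi\ne0}\frac{\xi_2^2|\hat u_4(t,\xi)|^2+\xi_1^2|\hat u_5(t,\xi)|^2}{|\xi|^2}\,dt\le C\delta^2 .
$$

By Lemma 3.1 and Markov's inequality, there is a time $t$ at which this integrand is at most $C\delta^2$ and
$$
\|\operatorname{dist}(u(t),K)\|\le C\delta,\qquad\|\nabla u(t)\|\le C/\varepsilon .
$$
Choose measurably a point $\rho(x)\in K$ nearest to $u(t,x)$. Put $X=1-\rho_4/2$ and $Y=1-\rho_5/2$.

Since $\|\rho-u(t)\|\le C\delta$, estimate (5.5) follows. Estimate (5.4) follows from (5.3) and $\int u(t)\,dx=\mathbf 1$. Estimate (5.6) follows from $\|u(t)-e^{s\Delta}u(t)\|\le\sqrt s\,\|\nabla u(t)\|$. ∎

### 6.4 Proof of Proposition 5.1

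Put $h=1/(2k)$, $\eta=k^{-5}$ and $s_i=\frac12+ih$ for $0\le i\le k$.

*Step 1: a decomposition in $2k$ steps.* Start with a unit mass at $(s_0,s_0)$. For $i=0,\dots,k-1$, perform the two splittings
$$
(s_i,s_i)\ \to\ (s_{i+1},s_i)\ \text{ or }\ (s_i/3,s_i),
$$
$$
(s_{i+1},s_i)\ \to\ (s_{i+1},s_{i+1})\ \text{ or }\ (s_{i+1},s_{i+1}/3),
$$
with the weights that preserve the mean. In each splitting, the first outcome has weight at least $1/4$ and is passed on to the next splitting. The second outcome lies in $S$ and is final. The process ends at $(1,1)\in S$, so it produces a probability measure $\nu$ on $S$ with mean $(\frac12,\frac12)$.

The function $f(\cdot,s_i)$ is affine up to the term $(\cdot-s_i)_+^3$. So a horizontal splitting raises the mean of $f$ by an amount between $0$ and $h^3$. A vertical splitting leaves the mean unchanged, since $f$ is affine in $q$ for $q\le p$. Hence
$$
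\int f\,d\nu=-\tfrac14+O(k^{-2}).
$$
View $\nu$ as a measure on $K$, with mean $\bar\rho$. Then $\bar\rho_4=\bar\rho_5=1$, and (5.3) gives $\bar\rho_3=1+O(k^{-2})$. The equations $L_1(\bar\rho)=L_2(\bar\rho)=1$ now imply
$$
\bar\rho=\mathbf 1+O(k^{-2}).
\tag{6.6}
$$

*Step 2: a stationary pattern.* We realize the splittings by nested stripes. Start with $(X,Y)=(\frac12,\frac12)$ on the unit square, and call this square active.

Consider an active rectangle $I\times I'$ with shorter side $d$, and suppose that the next splitting is horizontal. Make the following choices.

- $\chi$ is the $1$-periodic step function of mean zero that takes the two increments of $p$ as its values, each on one subinterval of $[0,1]$. Put $\Xi(s)=\int_0^s\chi$.
- $\zeta(x_2)=\min\big(1,\operatorname{dist}(x_2,\partial I')/(\eta|I'|)\big)$.
- $\ell\in[\frac12\eta^4d,\eta^4d]$ is such that $|I|/\ell$ is an integer.

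On the rectangle, add $\partial_1\varphi$ to $X$, where
$$
\varphi(x)=\ell\,\zeta(x_2)\,\Xi\big((x_1-\inf I)/\ell\big).
$$
The function $\varphi$ vanishes on the boundary of the rectangle, and $|\partial_2\varphi|\le\eta^3$.

Call $\{\zeta<1\}$ the margin. Outside the margin, the two outcomes occur in the right proportions. The rectangles there that carry the first outcome become the active ones, and their sides are at least $\eta^5d$. Vertical splittings are performed on $Y$ in the same way, with the coordinates exchanged.

After $2k$ steps we have $0\le X,Y\le1$ and periodic Lipschitz functions $\varphi_1,\varphi_2$ with
$$
X=\tfrac12+\partial_1\varphi_1,\qquad Y=\tfrac12+\partial_2\varphi_2,\qquad|\partial_2\varphi_1|,\ |\partial_1\varphi_2|\le k\eta^3\le\eta^2 .
$$
The margins have total area at most $4k\eta=4k^{-4}$, and outside them $(X,Y)\in S$. Each atom of $\nu$ is realized with at least the fraction $(1-2\eta)^{2k}$ of its mass.

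Put $n_4=2(1-X)$ and $n_5=2(1-Y)$. Let $n_1,n_2,n_3$ vanish on the margins, and elsewhere let them be determined by $n\in K$. By (6.6), these three functions have means $1+O(k^{-2})$. Divide each by its mean. This keeps $Q_0(n)=0$ and changes $L_i(n)$ by $O(k^{-2})$. We obtain a uniformly bounded $n\ge0$ with
$$
\int n=\mathbf 1,\qquad\int W(n)\le Ck^{-4},\qquad v_j\cdot\nabla n_j=\nabla\cdot H_j,\qquad|H_j|\le2\eta^2 .
$$
Here $H_1=H_2=H_3=0$, $H_4=(-2\partial_2\varphi_1,0)$ and $H_5=(0,-2\partial_1\varphi_2)$.

All active rectangles have sides at least $\eta^{10k}$. The square is therefore divided into at most $k^{Ck}$ rectangles, on each of which $n$ is affine and bounded. After increasing $C$, the total variation of $n$ is at most $k^{Ck}$.

*Step 3: reaching the pattern from the mixed state.* The function $n_j-1$ is bounded and has mean zero. Integrating in one variable at a time, we can write $n_j-1=\nabla\cdot G_j$ with $G_j$ periodic and $|G_j|\le C$.

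Let $N=\eta^{-3}$, which is an integer, and let $\kappa(t)=(1-\eta)\min(t/\eta,1)$. Define
$$
\rho_j(t,x)=1+\kappa(t)\big(n_j(Nx)-1\big),\qquad w_j=v_j-\frac{\kappa'(t)N^{-1}G_j(Nx)+\kappa(t)H_j(Nx)}{\rho_j}.
$$
These solve the continuity equation with $\rho_j(0,\cdot)=1$. Since $\rho_j\ge\eta$ and the numerator is $O(\eta^2)$, we have $|w_j-v_j|\le C\eta$. Moreover,
$$
\int_\Omega W(\rho)\le\int W(n)+C\eta\le Ck^{-4}.
$$
For large $k$, Lemma 3.2 applies with $P\le Nk^{Ck}$. After increasing $C$ once more, it gives the stated bound. ∎
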